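# Optimal rates for panel data models with a generalized factor structure, and the panel shapes for which they can be attained

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodriguez-Poo, Soberon and Sperlich (2025) identify the slope of a panel regression with an unknown function of factors and loadings through conditional mean independence. Their $\sqrt{NT}$ limit theorem requires independent units. We allow common random factors, entering through any bounded measurable function, and determine the best rate design by design. Its square is the minimum over instruments of a variance plus a weak-norm penalty divided by $\min(N,T)^2$. The rate ranges from the known $\min(N,T)^{-1/2}$ down to $\min(N,T)^{-1}$. When $N$ and $T$ are not comparable, the classical optimal-instrument bound can have the wrong order. One estimator attains the rate uniformly, without logarithmic loss, and yields confidence intervals whose length has the optimal order. We also give conditions for its asymptotic normality. For $d$ covariates and smoothness $s$, the rate is attainable if $\max(N,T)^{d/(2s)}$ is polynomially smaller than $\min(N,T)$. No estimator attains it uniformly if that quantity is of larger order than $\min(N,T)$.

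## 1 Introduction

Suppose that the response of unit $i$ in period $t$ is generated by

$$y_{it}=x_{it}'\beta+m_0(\lambda_i,f_t)+u_{it},\qquad 1\le i\le N,\quad 1\le t\le T. \tag{1.1}$$

The regressors $x_{it}\in\mathbb R^{d_x}$ are observed. The loadings $\lambda_i$ and the factors $f_t$ are not, and the function $m_0$ is unknown. A financial crisis that hits countries with different and possibly nonlinear intensities is a typical example. The additive and the bilinear choices of $m_0$ give the two-way and the interactive effects models (Pesaran, 2006; Bai, 2009).

There are two ways to deal with an unknown $m_0$. The first estimates it. Freeman and Weidner (2023), Beyhum and Mugnier (2025) and Freeman and Kristensen (2026) take this route. It can reach the rate $\sqrt{NT}$, but it needs enough regularity in the latent variables for $m_0$ to be learned accurately. The second is that of Rodriguez-Poo, Soberon and Sperlich (2025), henceforth RSS. They assume that $m_0(\lambda_i,f_t)$ is mean independent of $x_{it}$ given controls $w_{it}\in\mathbb R^{d_w}$, which leads to the partially linear model of Robinson (1988). Their Theorem 1 states that profile least squares is asymptotically normal at the rate $\sqrt{NT}$, for fixed or growing $T$.

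The sampling assumptions of that theorem make $m_0(\lambda_i,f_t)$ independent across units. This already fails for $\lambda_i+f_t$ with a random factor independent of the loadings. The closest results that allow common shocks are those of Chiang et al. (2022), Chen (2025) and Chen and Chiang (2026). They work with a given orthogonal score and obtain the rate $\sqrt{\min(N,T)}$ under nondegeneracy. Menzel (2021), Hounyo and Lin (2026) and Hounyo et al. (2026) study inference for given statistics when nondegeneracy may fail. Graham et al. (2020) give worst-case rates for nonparametric dyadic regression. None of these papers determines how well $\beta$ can be estimated at a given design. That is the question we answer.

Our results are as follows.

i) We give a formula for the optimal rate $r_{NT}$ and an estimator that attains it uniformly over designs. The error can be as small as the square of the error of least squares. No continuity of $m_0$ is needed, and the latent variables may have any dimension.

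ii) We obtain uniformly valid confidence intervals of length $O_p(r_{NT})$, and a normal limit under an additional condition. Without common components the estimator is $\sqrt{NT}$-normal, as in part (ii) of the theorem of RSS.

iii) We prove a matching lower bound at each design whose errors contain a Gaussian component. It holds for all $N$ and $T$ and under serial dependence. It contains a term that is absent from the optimal-instrument calculation of Chamberlain (1992).

iv) We find the threshold, in terms of smoothness and panel shape, beyond which no estimator attains $r_{NT}$ uniformly.

Section 2 presents the estimator and its asymptotic properties. Section 3 contains the lower bounds and examples, and Section 4 concludes. All proofs are in Appendix A.

## 2 Estimation method and asymptotic properties

### 2.1 Model and estimator

Write $\chi_{it}=(x_{it},w_{it})\in[0,1]^d$, where $d=d_x+d_w$, and put

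$$n=NT,\qquad m=\min(N,T),\qquad M=\max(N,T).$$

The two identifying assumptions of RSS are exogeneity of $u_{it}$ and $E[m_0(\lambda_i,f_t)\mid\chi_{it}]=g(w_{it})$. Like their estimator, ours uses only the following consequence.

**Assumption 1.** $y_{it}=x_{it}'\beta+g(w_{it})+\epsilon_{it}$, where $E(\epsilon_{it}\mid\chi_{it})=0$.

In place of independent units we use a component structure of the kind studied by Chiang et al. (2024).

**Assumption 2.** $(y_{it},\chi_{it})=\tau(\lambda_i,f_t,e_{it})$ for a measurable $\tau$ on standard Borel spaces. The $\lambda_i$ are i.i.d., $(f_t)$ is a stationary Markov chain, and the $(e_{it})_t$ are i.i.d. copies of a stationary Markov chain. The three families are independent. For a constant $L>1$, the transition probabilities of each chain dominate $L^{-1}$ times its stationary law.

We say that there are *no common components* if $\tau$ depends on $e_{it}$ only.

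Fix a unit vector $c$. The target is $\theta=c'\beta$. Let $\|\cdot\|$ be the $L^2$ norm under the true law. Then $\theta=E[a(\chi)y]$ for every instrument $a$ in

$$\mathcal I=\{a(\chi):\ \|a\|<\infty,\ E(a\mid w)=0,\ E(ax)=c\}.$$

Define $Aa(\lambda)=E(a\epsilon\mid\lambda)$ and $Ba(f)=E(a\epsilon\mid f)$. Under the conditions below, the sample mean of $a\epsilon$ has variance of exact order

$$V(a)=\frac{\|Aa\|^2}{N}+\frac{\|Ba\|^2}{T}+\frac{\|a\|^2}{NT}.$$

Profile least squares mimics the instrument $a_{LS}=\ddot x'\Omega^{-1}c$, where $\ddot x=x-E(x\mid w)$ and $\Omega=E(\ddot x\ddot x')$. If $Aa_{LS}$ and $Ba_{LS}$ are nonzero, then $V(a_{LS})\asymp1/m$. Other instruments may make $Aa$ and $Ba$ much smaller. Removing heterogeneity through the null space of an operator is also the idea behind functional differencing (Bonhomme, 2012). Here the operators are unknown and need not have a null space.

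Let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s([0,1]^d)$, and let $\|a\|_{-s}=\sup\{\int av:\|v\|_s\le1\}$. The optimal rate will turn out to be

$$r_{NT}=\min_{a\in\mathcal I}\|a\|_\star,\qquad \|a\|_\star^2=V(a)+\frac{\|a\|_{-s}^2}{\min(N,T)^2}. \tag{2.1}$$

We now define the estimator. Put $k=\lceil s\rceil$ and $h^{-1}=\lceil(\sqrt M\log M)^{1/s}\rceil$, and partition the unit cube into cubes of side $h$. We use three spaces, with degrees counted in each coordinate:

- $\mathcal Q$, the piecewise polynomials in $w$ of degree at most $2k$;
- $\mathcal R_h=\{x'\gamma+q:\gamma\in\mathbb R^{d_x},\ q\in\mathcal Q\}$;
- $\mathcal S$, the sum of $\mathcal Q$ and the piecewise polynomials in $\chi$ of degree at most $k$.

Fix an integer $G\ge2$ and form $G+3$ subpanels. They have disjoint sets of $N'=\lfloor N/(G+3)\rfloor$ units. Each covers $T'=\lfloor T/(2G+6)\rfloor$ consecutive periods, and $T'$ unused periods separate one subpanel from the next. Such diagonal splitting follows Chiang et al. (2022) and Chen (2025). Let $E_l$ denote the average over subpanel $l$.

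*Step 1.* On subpanel 1, regress $y$ on $\mathcal R_h$ by least squares. Call the fit $x'\widetilde\beta+\widetilde g(w)$, and put $\widetilde\epsilon_{it}=y_{it}-x_{it}'\widetilde\beta-\widetilde g(w_{it})$ for all $i,t$. Define

$$\widehat{\mathcal I}=\{a\in\mathcal S:\ E_1(ax)=c,\ E_1(aq)=0\text{ for all }q\in\mathcal Q\}.$$

Let $a_1$ be the element of $\widehat{\mathcal I}\cap\mathcal R_h$, which is the sample version of $a_{LS}$. If the regression is singular, set all estimates to zero.

*Step 2.* For a unit $i$ of subpanel 2, let $X_i(a)$ be the average of $a(\chi_{it})\widetilde\epsilon_{it}$ over the periods of that subpanel. For a period $t$ of subpanel 3, let $Y_t(a)$ be the corresponding average over its units. Put $J=\min(N',T')$. Take $J$ disjoint batches $\mathcal N_j$ of $\lfloor N'/J\rfloor$ units of subpanel 2, and $J$ consecutive batches $\mathcal T_j$ of $\lfloor T'/J\rfloor$ periods of subpanel 3. Set

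$$\ell_j(a)=\frac1{N^2}\sum_{i\in\mathcal N_j}X_i(a)^2+\frac1{T^2}\sum_{t\in\mathcal T_j}Y_t(a)^2,\qquad \|a\|_\circ^2=\frac{\int a^2}{n}+\frac{\|a\|_{-s}^2}{m^2},$$

$$a_{j+1}=\arg\min_{a\in\widehat{\mathcal I}}\ \{\ell_j(a)+\|a-a_j\|_\circ^2\}\quad(j\le J),\qquad \widehat a=\frac1J\sum_{j=1}^Ja_j. \tag{2.2}$$

*Step 3.* For $l=1,\dots,G$, put $\widehat\theta_l=c'\widetilde\beta+E_{l+3}(\widehat a\,\widetilde\epsilon)$. The estimator and its estimated precision are

$$\widehat\theta=\frac1G\sum_{l=1}^G\widehat\theta_l,\qquad \widehat r^{\,2}=\sum_{j=1}^J\{\ell_j(a_{j+1})+\|a_{j+1}-a_j\|_\circ^2\}+\max_{j\le J+1}\|a_j\|_\circ^2.$$

Each update in (2.2) is a linear least squares problem. The recursion is an implicit online update (Kulis and Bartlett, 2010). Its analysis adapts the relative loss bounds of Cesa-Bianchi et al. (1996) and the averaging argument of Cesa-Bianchi et al. (2004). It avoids a uniform estimate of the covariance matrix of the moments, which would cost a logarithm.

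### 2.2 Asymptotic properties

We need smoothness only in the observed covariates.

**Assumption 3.** Given $(\lambda_i,f_t)=(\lambda,f)$, the vector $\chi_{it}$ has a density $p_{\lambda,f}$ whose norms in $H^s$ and in the Hölder space $C^s$ are at most $L$. The marginal density $\rho$ of $\chi_{it}$ is at least $1/L$. Moreover, $\|g\|_s\le L$ and $\|E(\epsilon\mid\chi=\cdot\,,\lambda,f)\|_s\le L$.

In model (1.1) with exogenous $u_{it}$, the last conditional mean equals $m_0(\lambda,f)-g(w)$. Thus $m_0$ is only required to be bounded.

**Assumption 4.** $E(e^{|\epsilon|/L}\mid\chi,\lambda,f)\le L$ and $\operatorname{Var}(\epsilon\mid\chi,\lambda,f)\ge1/L$.

Let $\mathcal P(L)$ be the class of laws satisfying Assumptions 1–4. The last condition concerns the shape of the panel.

**Assumption 5.** $m\to\infty$, and $M^{d/(2s)}\le m^{1-\eta}$ for some $\eta>0$.

For $N\asymp T$ this amounts to $s>d/2$.

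**Theorem 1.** *Let Assumption 5 hold.*

*(i) For every $\alpha>0$ there is $z<\infty$ such that, for all large $m$ and every $P\in\mathcal P(L)$, with probability at least $1-\alpha$,*

$$|\widehat\theta-\theta|\le z\,r_{NT}(P)\qquad\text{and}\qquad z^{-1}r_{NT}(P)\le\widehat r\le z\,r_{NT}(P).$$

*In particular, $\widehat\theta\pm z^2\widehat r$ is a uniformly valid confidence interval of length $O_p(r_{NT})$.*

*(ii) Fix $P\in\mathcal P(L)$. Suppose that there are no common components, or that*

$$\sup_{a\in\mathcal I}\frac{\|a\|_{-s}^2}{m^2V(a)}\to0. \tag{2.3}$$

*Let $S^2$ be the sample variance of $\widehat\theta_1,\dots,\widehat\theta_G$. There is a scale $\sigma_{NT}=O_p(r_{NT})$, determined by $P$ and the first three subpanels, such that*

$$\frac{\widehat\theta-\theta}{\sigma_{NT}}\overset d\to\mathcal N(0,1),\qquad \frac{\sqrt G(\widehat\theta-\theta)}{S}\overset d\to t_{G-1}.$$

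*Without common components, $\sigma_{NT}=O_p((NT)^{-1/2})$. Condition (2.3) holds if $N\asymp T$ and no nonzero $a$ satisfies $E(a\mid w)=0$ and $Aa=Ba=0$.*

The Student interval in part (ii) is that of Ibragimov and Müller (2010), and it needs no knowledge of the rate. The constant $z$ in part (i) depends on $L$.

Sample splitting costs a constant factor. One may therefore report the point of the interval in (i) that is closest to the estimator of RSS. This point always has error $O_p(r_{NT})$. Whenever their estimator has error $O_p(r_{NT})$, the two coincide with a probability that approaches one as $z$ grows.

## 3 Optimality, Panel Shape and Examples

### 3.1 A Lower Bound at a Given Design

We measure the difficulty of a design by its hardest alternative, as in Cai and Low (2015).

**Theorem 2.** *Let $s>d/2$. There are positive constants $L',C,\delta_0$, depending only on $(L,s,d)$, with the following property. Let $P\in\mathcal P(L)$ be such that $\epsilon_{it}$ contains an additive i.i.d. normal term, with variance at least $1/L$, that is independent of everything else. For all $N,T\ge1$ and $0<\delta\le\delta_0$ there is $P'\in\mathcal P(L')$ such that*

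$$\theta(P')=\theta(P)+\delta\,r_{NT}(P),$$

*and the two laws of the sample are within total variation distance $C\delta$.*

Hence every estimator errs by at least $\delta r_{NT}(P)/2$, with probability at least $(1-C\delta)/2$, under one of the two laws. Also, take any interval with coverage $1-\alpha$ over $\mathcal P(L')$. Under $P$ itself, its length is at least $\delta r_{NT}(P)$ with probability at least $1-2\alpha-C\delta$.

The proof explains the last term of (2.1). If $T\le N$, a factor value with probability $\delta/T$ is rarely seen in the sample. It can nevertheless move the regression function by a smooth function of size $\delta/T$, and observing more units does not reveal it.

The bound concerns the class $\mathcal P(L)$, in which $\beta$ is identified by Assumption 1. It does not apply to a researcher who knows a quantitative restriction on $m_0$, such as its rank. Without such a restriction, the exogeneity assumption of RSS adds no observable content. Indeed, under Assumption 1 one can take $\lambda_i=(y_{it}-x_{it}'\beta)_{t\le T}$, $f_t=t$ and $u_{it}=0$ in (1.1).

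### 3.2 Smoothness and Shape

Theorem 2 holds for all shapes, while Theorem 1 needs Assumption 5. This restriction is not a defect of the estimator.

**Theorem 3.** *Let $s>0$ and let $L$ be large enough. Suppose that $m\to\infty$ and $M^{d/(2s)}/m\to\infty$. Then, for every sequence of estimators $\widetilde\theta$ and every $z<\infty$,*

$$\liminf\ \sup_{P\in\mathcal P(L)}P\{|\widetilde\theta-\theta(P)|>z\,r_{NT}(P)\}\ge\tfrac12.$$

Suppose that $\log M/\log m\to\omega$. By Theorems 1 and 3, the rate $r_{NT}$ is uniformly attainable if $s>\omega d/2$, and it is not if $s<\omega d/2$.

### 3.3 Possible Rates

The next result describes the range of (2.1).

**Theorem 4.** *Let $s>d/2$ and fix $P\in\mathcal P(L)$.*

*(i) For all $N$ and $T$, $C^{-1}m^{-1}\le r_{NT}\le Cm^{-1/2}$.*

*(ii) If some $a\in\mathcal I$ has $Aa=Ba=0$, then $r_{NT}\asymp1/m$, whereas $\min_{\mathcal I}V\asymp1/(NT)$.*

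*(iii) As $m\to\infty$, $r_{NT}=O((NT)^{-1/2})$ if and only if $N\asymp T$ and such an instrument exists.*

In case (ii), the optimal-instrument standard deviation understates the attainable error by the factor $\sqrt{M/m}$. The rate $1/m$ is then attained for every shape with $m\to\infty$, by applying Theorem 1 to a square subpanel.

For fixed $T$, part (i) and Theorem 2 rule out uniform consistency. So the fixed-$T$ statement of RSS has no uniform extension to $\mathcal P(L')$. For the same reason, the $\sqrt{NT}$ limit in Theorem 1(ii) is only pointwise when $M/m\to\infty$.

*Example.* Let $d_x=d_w=1$ and $s>1$. Let $\lambda_i=(\mu_i,\varsigma_i)$ and $f_t=(\nu_t,\varsigma_t')$ be independent and uniform on $[0,1]^2\times\{-1,1\}$. Put $\phi_0=1$, $\phi_j(x)=\sqrt2\cos(\pi jx)$, $\sigma_0=1$ and $\mathsf k(x,\mu)=\sum_{j\ge0}\sigma_j\phi_j(x)\phi_j(\mu)$. For any bounded measurable $m_1$, take

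$$p_{\lambda,f}=\tfrac12\{\mathsf k(x,\mu_1)\mathsf k(w,\mu_2)+\mathsf k(x,\nu_1)\mathsf k(w,\nu_2)\},\qquad m_0=\varsigma+\varsigma'+\varsigma\varsigma'm_1(\mu,\nu),$$

with independent standard normal $u_{it}$. Both identifying assumptions of RSS hold. So do Assumptions 1–4, if $\sum_{j\ge1}|\sigma_j|j^{s}$ is small.

For $a=\sum a_{jl}\phi_j(x)\phi_l(w)\in\mathcal I$ we have $\|Aa\|^2=\|Ba\|^2=\frac14\sum\sigma_j^2\sigma_l^2a_{jl}^2$. If $\sigma_1\ne0$, the least squares score therefore has standard deviation of order $m^{-1/2}$. The coefficients of $x-1/2$ are of order $j^{-2}$ for odd $j$ and vanish for even $j$. For $N\asymp T$ the last term of (2.1) is at most $CV(a)$, so the Cauchy–Schwarz inequality gives

$$r_{NT}^{-2}\asymp\sum_{j\text{ odd}}\frac{j^{-4}}{\sigma_j^2/N+N^{-2}}.$$

If $\sigma_j\asymp j^{-\vartheta}$ with $\vartheta>s+1$, then $r_{NT}\asymp N^{-1+3/(4\vartheta)}$ and the limit is normal. If only finitely many $\sigma_j$ are nonzero, then $r_{NT}\asymp(NT)^{-1/2}$.

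## 4 Conclusion

With common factors, the precision available under conditional mean independence is given by (2.1). It can be much better than that of least squares, and worse than optimal instruments suggest. A single estimator attains it under a condition on the panel shape whose exponent is sharp.

The results concern rates and not constants, and they take $s$ as known. The boundary $s=\omega d/2$ is not fully settled. Although we remove independence across units, our conditions on serial dependence, tails and the density of the regressors are stronger than those of RSS.

## Appendix A: Proofs of Results

We write $r=r_{NT}$ and $\langle a,v\rangle=E[a(\chi)v(\chi)]$. Constants depend only on $(L,s,d,G,\eta)$. Except in the proof of Theorem 1(ii), stochastic orders are uniform over $\mathcal P(L)$. In a bound such as $O_p(1)\|a\|$ that is stated for all $a$, the random factor does not depend on $a$.

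Put

$$\pi_{\lambda,f}=p_{\lambda,f}/\rho,\qquad \xi_{\lambda,f}=\pi_{\lambda,f}\,E(\epsilon\mid\chi=\cdot\,,\lambda,f).$$

Then $E(a\epsilon\mid\lambda,f)=\langle a,\xi_{\lambda,f}\rangle$. Averaging over $(\lambda,f)$ gives $E\pi_{\lambda,f}=1$ and $E\xi_{\lambda,f}=0$.

Let $\mathcal R$ be the space of all square integrable $x'\gamma+q(w)$. Let $\Pi_{\mathcal R},\Pi_h,\Pi_{\mathcal S},\Pi_{\mathcal Q}$ be the orthogonal projections on $\mathcal R,\mathcal R_h,\mathcal S,\mathcal Q$. Since $\rho$ is bounded above and below, $\Omega^{-1}$ is bounded, and $\Pi_{\mathcal R}v=E(v\mid w)+\ddot x'\Omega^{-1}E(\ddot xv)$.

**Function spaces.** For $s>d/2$, the space $H^s$ is an algebra and embeds in a Hölder space. Taking reciprocals preserves bounded sets of functions that are bounded away from zero (Runst and Sickel, 1996). Integration over $x$ is bounded on $H^s$, by interpolation between integer orders. Hence $\pi_{\lambda,f}$ and $\xi_{\lambda,f}$ are bounded in $H^s$, and

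$$\sup_{\|v\|_s\le1}\langle a,v\rangle\asymp\|a\|_{-s},\qquad\|va\|_{-s}\le C\|v\|_s\|a\|_{-s},\qquad\|\Pi_{\mathcal R}v\|_s\le C\|v\|_s, \tag{A.1}$$

$$|\langle a,\xi_{\lambda,f}\rangle|\le C\|a\|_{-s},\qquad\|a\|_\star\le C(m^{-1/2}\|a\|_{-s}+n^{-1/2}\|a\|). \tag{A.2}$$

Piecewise polynomials of degree $k$ approximate $v\in H^s$ in $L^2$ with error at most $Ch^s\|v\|_s$ (Dupont and Scott, 1980). By duality and (A.1),

$$\|a-\Pi_{\mathcal S}a\|_{-s}\le Ch^s\|a\|,\qquad\|\Pi_ha\|_{-s}\le C(\|a\|_{-s}+h^s\|a\|). \tag{A.3}$$

Put $K=h^{-d}$. For $a\in\mathcal S$,

$$\|a\|_\infty\le C\sqrt K\|a\|,\qquad\|E(a\mid w)-\Pi_{\mathcal Q}a\|\le Ch^s\|a\|. \tag{A.4}$$

The first bound is equivalence of norms on each cube. For the second, note that $\int a\,dx\in\mathcal Q$ and that $a_0=a-\int a\,dx$ has degree at most $k$. The conditional density of $x$ given $w$ is in $C^s$. It is therefore uniformly within $Ch^s$ of a piecewise polynomial $p_h$ of degree $k$. The bound follows because $\int a_0p_h\,dx\in\mathcal Q$.

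**Dependence.** Put $\kappa=1/L$. At each date, each chain draws afresh from its stationary law with probability $\kappa$. Otherwise it moves by a residual kernel $R$, which preserves that law. So on centered functions its transition operator $\mathsf P$ has norm at most $1-\kappa$, in both $L^2$ and $L^\infty$. The pair $(f_t,e_{it})$ has the same property with $\kappa^2$ in place of $\kappa$.

For a centered function $\phi$ of such a chain, the spectral density at $|\zeta|=1$ is $\|u\|^2-\|\mathsf Pu\|^2$, where $u=(I-\zeta\mathsf P)^{-1}\phi$. It is therefore of exact order $\|\phi\|^2$.

Split a centered $\psi=\psi(\lambda_i,f_t,e_{it})$ into $E(\psi\mid\lambda)$, $E(\psi\mid f)$ and a remainder. The three averages are uncorrelated. The remainder is centered given $\lambda_i$ and uncorrelated across units. Thus

$$\operatorname{Var}(E_l\psi)\asymp\frac{\operatorname{Var}E(\psi\mid\lambda)}N+\frac{\operatorname{Var}E(\psi\mid f)}T+\frac{\operatorname{Var}\psi}{n}. \tag{A.5}$$

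For Theorem 1 we make two modifications, each of which changes the data with probability $o(1)$.

First, the subpanels share only the factor chain. It regenerates in every gap, except with probability $C(1-\kappa)^{T'}$. So we may take the subpanels to be independent.

Second, put $b=\lceil\log^2n\rceil$. In subpanels 1–3, recompute each $e_{it}$ from the same innovations, but starting from the stationary draw attached to date $t-b$. Nothing changes, except with probability $n(1-\kappa)^b$. The new variables have the same marginal law and are $b$-dependent. Conditioning on the regeneration dates shows that their correlations at lag $j$ are still at most $(1-\kappa)^j$.

**An auxiliary norm.** Under Assumption 5, $\log n\asymp\log m$, $nh^{2s}\asymp m/\log^2M$, and eventually $K\le m^{1-3\eta/4}$. Define

$$[a]=\iota\|a\|_{-s}+\sqrt m\,h^s\|a\|,\qquad\iota=1.$$

Without common components we have $\pi=1$ and $\xi=0$, and the arguments below also hold with $\iota=0$. We have $[a]\le C\|a\|$, $[\Pi_ha]\le C[a]$, $[a\pi_{\lambda,f}]\le C[a]$, and

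$$[a]/m=\iota\|a\|_{-s}/m+o(n^{-1/2})\|a\|\le C\|a\|_\circ\le C\|a\|_\star. \tag{A.6}$$

**Lemma 1.** *Let $\Delta=x'(\widetilde\beta-\beta)+\widetilde g-g$. Under Assumption 5:*

*(a) $\|\Delta\|_\infty=o_p(1)$, and $|\langle a,\Delta\rangle|\le O_p(m^{-1/2})[a]$ for all $a\in L^2$.*

*(b) For all $a\in\widehat{\mathcal I}$, $|c'(\widetilde\beta-\beta)-\langle a,\Delta\rangle|\le O_p(m^{-1})[a]$.*

*(c) $\|a_1\|=O_p(1)$. Some $\widetilde a\in\widehat{\mathcal I}$, depending on subpanel 1 only, has $\|\widetilde a\|_\star=O_p(r)$.*

*(d) For every $a\in\widehat{\mathcal I}$ there is $a'\in\mathcal I$ with $\|a'-a\|_\star\le O_p(m^{-1})[a]$ and $[a'-a]\le O_p(m^{-1/2})[a]$.*

**Proof.** Let $\bar\pi$ and $\bar\xi$ be the averages of $\pi_{\lambda_i,f_t}$ and $\xi_{\lambda_i,f_t}$ over subpanel 1. Applying (A.5) to each coordinate in $H^s$ gives $\|\bar\pi-1\|_s+\|\bar\xi\|_s=O_p(\iota m^{-1/2})$.

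We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Take $\mathsf n$ independent positive semidefinite matrices of order $\mathsf d$, with norms at most $U$ and with means of norm at most $C$. For $u\le1$, their average is farther than $u$ from its mean with probability at most $2\mathsf d\exp\{-\mathsf nu^2/(C'U)\}$.

Condition on loadings and factors, and split the periods into residue classes modulo $b+1$. In each class, apply the inequality to the Gram matrix of an orthonormal basis of $\mathcal S$, with $U=CK$ and $u=h^s$. Eventually $nh^{2s}/(bK)\ge m^{\eta/2}$. So, with probability tending to one,

$$|E_1(a\phi)-\langle a\phi,\bar\pi\rangle|\le h^s\|a\|\|\phi\|\qquad\text{for all }a,\phi\in\mathcal S. \tag{A.7}$$

Define $\mathcal D:\mathcal S\to\mathcal R_h$ by $\langle\mathcal Da,\phi\rangle=(E_1-E)(a\phi)$ for $\phi\in\mathcal R_h$. By (A.7), $\mathcal Da$ is within $h^s\|a\|$ of $\Pi_h\{a(\bar\pi-1)\}$ in $L^2$. Then (A.1) and (A.3) give

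$$\|\mathcal Da\|\le O_p(m^{-1/2})\|a\|,\qquad \|\mathcal Da\|_{-s}\le O_p(m^{-1/2})[a].$$

With (A.2) and $n^{-1/2}\le h^s$, it follows that

$$[\mathcal Da]\le O_p(m^{-1/2})[a],\qquad\|\mathcal Da\|_\star\le O_p(m^{-1})[a]. \tag{A.8}$$

With probability tending to one, $I+\mathcal D$ is thus invertible on $\mathcal S$ and on $\mathcal R_h$. Its inverse has norm at most 2 for both $\|\cdot\|$ and $[\cdot]$.

(a) Put $g_h=g-\Pi_{\mathcal Q}g$ and $\Delta_h=\Delta+g_h\in\mathcal R_h$. We have $\|g_h\|\le Ch^s$. Also $\|g_h\|_\infty\to0$, because $g$ is Hölder continuous and $\Pi_{\mathcal Q}$ acts cube by cube and is bounded in the supremum norm. The normal equations read

$$\langle(I+\mathcal D)\phi,\Delta_h\rangle=E_1\{\phi(\epsilon+g_h)\},\qquad\phi\in\mathcal R_h.$$

Summing conditional variances over an orthonormal basis gives $E_1(\phi\epsilon)=\langle\phi,\bar\xi\rangle+O_p(\sqrt{K/n})\|\phi\|$. The Cauchy–Schwarz inequality and (A.7) give $|E_1(\phi g_h)|\le O_p(h^s)\|\phi\|$. So the right-hand side is at most $O_p(m^{-1/2})[\phi]$.

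Taking $\phi=(I+\mathcal D)^{-1}\Pi_ha$ yields $|\langle a,\Delta_h\rangle|\le O_p(m^{-1/2})[a]$. The same bound holds for $g_h$, and hence for $\Delta$. Finally $\|\Delta_h\|=O_p(m^{-1/2})$, so $\|\Delta_h\|_\infty=o_p(1)$ by (A.4).

(b) The constraints give $c'(\widetilde\beta-\beta)=E_1(a\Delta_h)$. The quantity to be bounded is therefore $\langle\mathcal Da,\Delta_h\rangle+\langle a,g_h\rangle$. The first term is $O_p(m^{-1})[a]$ by (A.8) and the proof of (a). Since $g_h\perp\mathcal Q$, (A.4) bounds the second by $Ch^{2s}\|a\|\le C[a]/m$.

(c) A function $a\in\mathcal S$ lies in $\widehat{\mathcal I}$ exactly when $a^\circ=(I+\mathcal D)a$ satisfies $E(a^\circ x)=c$ and $a^\circ\perp\mathcal Q$. In particular, $a_1=(I+\mathcal D)^{-1}\Pi_ha_{LS}$ is bounded in $L^2$.

Let $a^*$ attain the minimum in (2.1). By (A.2) and (A.3), $\|\Pi_{\mathcal S}a^*\|_\star\le Cr$. Take $\widetilde a=(I+\mathcal D)^{-1}\Pi_{\mathcal S}a^*=\Pi_{\mathcal S}a^*-\mathcal D\widetilde a$. Then $[\widetilde a]\le Cmr$ by (A.6), and (A.8) gives the claim.

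(d) Put $\varphi=E(a^\circ\mid w)$. By (A.4), $\|\varphi\|\le Ch^s\|a^\circ\|\le O_p(m^{-1/2})[a]$. The function $a'=a^\circ-\varphi+\ddot x'\Omega^{-1}E(x\varphi)$ lies in $\mathcal I$, and $\|a'-a^\circ\|\le C\|\varphi\|$. Now use (A.2) and (A.8). $\square$

**Lemma 2.** *Under Assumption 5:*

*(a) $\widehat r=O_p(r)$. Without common components, $\|\widehat a\|=O_p(1)$.*

*(b) $\|\widehat a\|_\star\,1\{\widehat r\le\varrho\}=O_p(\varrho)$, uniformly over nonrandom $\varrho>0$.*

**Proof.** Work on the event $\|\Delta\|_\infty\le1$, which is determined by subpanel 1. Since $\widetilde\epsilon=\epsilon-\Delta$,

$$X_i(a)=Aa(\lambda_i)+U_i(a)+\{\langle a,v_i\rangle-\langle a\bar\pi_i,\Delta\rangle\}.$$

Here $\bar\pi_i$ is the time average of $\pi_{\lambda_i,f_t}$, and $v_i$ is that of $\xi_{\lambda_i,f_t}-E(\xi_{\lambda_i,f_t}\mid\lambda_i)$. The term $U_i(a)$ is the time average of $a\widetilde\epsilon_{it}$ minus its mean given $(\lambda_i,f_t)$, with $a$ and $\Delta$ treated as fixed.

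Decompose $Y_t(a)$ in the same way, with $Ba(f_t)$ as first term. Let $\ell_j^0,\ell_j^1,\ell_j^2$ be the losses built from the first, second and third terms. Each of the four losses $\ell_j,\ell_j^0,\ell_j^1,\ell_j^2$ is at most three times the sum of the other three. The batch sizes are of order $N/m$ and $T/m$.

Let $\mathcal F_0$ be generated by subpanel 1, the factors of subpanel 2 and the loadings of subpanel 3. Let $\mathcal F_j$ add all variables of the first $j$ batches. Then $a_j$ is $\mathcal F_{j-1}$-measurable. For $j\le0$ put $a_j=a_1$ and $\mathcal F_j=\mathcal F_0$.

*First terms.* Given the past, the law of a later factor dominates $\kappa$ times the stationary law. With (A.2), this gives, for every $a$,

$$\ell_j^0(a)\le C\|a\|_\circ^2,\qquad E\{\ell_j^0(a)\mid\mathcal F_{j-1}\}\ge\frac1{CJ}\Big(\frac{\|Aa\|^2}N+\frac{\|Ba\|^2}T\Big). \tag{A.9}$$

*Second terms.* The variables $e_{it}$ of batch $j$ are independent of $\mathcal F_{j-b-1}$. The conditional variances of the unit and period averages are at most $C\|a\|^2/T$ and $C\|a\|^2/N$. Hence

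$$E\{\ell_j^1(a)\mid\mathcal F_{j-b-1}\}\le C\|a\|^2/(mn)\le C\|a\|_\circ^2/m. \tag{A.10}$$

We also need a bound that is uniform in $a$. In orthonormal coordinates of $\mathcal S$, each summand of $U_i$ has $L^p$ norm at most $C_p\sqrt K$, for every $p$. Split the periods into residue classes and apply the Marcinkiewicz–Zygmund inequality for independent vectors. This bounds the $L^p$ norm of $U_i$ by $C_p\sqrt{bK/T}$. For period averages the bound is $C_p\sqrt{K/N}$. A union bound with large $p$ shows that, with probability tending to one,

$$\ell_j^1(a)\le m^{-\eta/2}\|a\|_\circ^2\qquad\text{for all }j\text{ and }a\in\mathcal S. \tag{A.11}$$

*Third terms.* We have $E\|v_i\|_s^2\le C/T$, and the analogous bound for periods is $C/N$. Lemma 1(a) and (A.6) give $\langle a\bar\pi_i,\Delta\rangle^2\le O_p(m)\|a\|_\circ^2$, uniformly in $i$, and likewise for periods. Therefore

$$\sum_j\sup_a\frac{\ell_j^2(a)}{\|a\|_\circ^2}=O_p\Big(\frac{m^2}n+\frac mN+\frac mT\Big)=O_p(1). \tag{A.12}$$

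(a) Strong convexity in (2.2) gives, for every $a\in\widehat{\mathcal I}$,

$$\ell_j(a_{j+1})+\|a_{j+1}-a_j\|_\circ^2+\|a-a_{j+1}\|_\circ^2\le\ell_j(a)+\|a-a_j\|_\circ^2.$$

Sum over $j$. The sum in the definition of $\widehat r^{\,2}$, and each $\|a-a_j\|_\circ^2$, are then at most

$$Q(a)=\sum_j\ell_j(a)+\|a-a_1\|_\circ^2.$$

Take $a=\widetilde a$. Markov's inequality given subpanel 1, together with (A.10) and (A.12), yields $\sum_j\ell_j(\widetilde a)=O_p(\|\widetilde a\|_\star^2)=O_p(r^2)$. Every $a\in\mathcal I$ has $1=\langle a,c'x\rangle\le C\|a\|_{-s}$, so

$$r\ge1/(Cm). \tag{A.13}$$

Hence $\|a_1\|_\circ=O_p(1/m)=O_p(r)$, and $\widehat r=O_p(r)$.

Without common components, take $a=a_1$ and $\iota=0$. Then $\ell_j^0=0$ and the terms $v_i$ vanish, as do their analogues for periods. So $Q(a_1)=O_p(\|a_1\|^2/n+[a_1]^2/m^2)=O_p(1/n)$. This gives $\|\widehat a-a_1\|=O_p(1)$.

(b) All bounds below are on the event $\{\widehat r\le\varrho\}$. By (A.10), the sum $\sum_j\ell_j^1(a_{j-b})1\{\|a_{j-b}\|_\circ\le\varrho\}$ has mean at most $C\varrho^2$. By (A.11),

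$$\sum_j\ell_j^1(a_{j+1}-a_{j-b})\le m^{-\eta/2}(b+1)^2\sum_j\|a_{j+1}-a_j\|_\circ^2\le\varrho^2$$

with probability tending to one. So $\sum_j\ell_j^1(a_{j+1})=O_p(\varrho^2)$. The same holds for $\ell_j^2$ by (A.12), and for $\ell_j$ by the definition of $\widehat r$. It therefore holds for $\ell_j^0$. The first part of (A.9) then gives $\sum_j\ell_j^0(a_j)=O_p(\varrho^2)$.

Put $Z_j=\ell_j^0(a_j)1\{\|a_j\|_\circ\le\varrho\}/(C\varrho^2)\in[0,1]$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$E\exp\Big[\sum_j\{\tfrac12E(Z_j\mid\mathcal F_{j-1})-Z_j\}\Big]\le1.$$

Thus $\sum_jE(Z_j\mid\mathcal F_{j-1})\le2\sum_jZ_j+O_p(1)=O_p(1)$. By the second part of (A.9),

$$\frac1J\sum_j\Big(\frac{\|Aa_j\|^2}N+\frac{\|Ba_j\|^2}T\Big)=O_p(\varrho^2).$$

Also $\|a_j\|_\circ\le\varrho$ for all $j$. Convexity of $\|\cdot\|_\star^2$ completes the proof. $\square$

**Proof of Theorem 1:** We have

$$\widehat\theta_l-\theta=E_{l+3}(\widehat a\epsilon)+\{c'(\widetilde\beta-\beta)-\langle\widehat a,\Delta\rangle\}-(E_{l+3}-E)(\widehat a\Delta).$$

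Condition on the first three subpanels. By (A.5), the last term has variance at most

$$Cm^{-1}\sup_{\lambda,f}\langle\widehat a\pi_{\lambda,f},\Delta\rangle^2+Cn^{-1}\|\Delta\|_\infty^2\|\widehat a\|^2.$$

Parts (a) and (b) of Lemma 1 now give

$$\widehat\theta_l-\theta=E_{l+3}(\widehat a\epsilon)+O_p([\widehat a]/m)+o_p(n^{-1/2}\|\widehat a\|). \tag{A.14}$$

Write $\sigma^2(a)=\operatorname{Var}E_4(a\epsilon)$. By (A.5) and Assumption 4, $\sigma^2(a)\asymp V(a)$.

*Part (i).* By (A.14) and (A.6), $\widehat\theta-\theta=O_p(\|\widehat a\|_\star)$. Apply Lemma 2(b) with $\varrho$ a large multiple of $r$, and use Lemma 2(a). This gives $\|\widehat a\|_\star=O_p(r)$.

It remains to bound $\widehat r$ from below. Lemma 1(d) gives $r\le\|\widehat a'\|_\star\le O_p(1)\|\widehat a\|_\star$. Lemma 2(b) with $\varrho=\delta r$ then shows that $1\{\widehat r\le\delta r\}=O_p(\delta)$, uniformly in $\delta$. Hence $P(\widehat r\le\delta r)$ is small when $\delta$ is small.

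*Part (ii).* We first show that $[\widehat a]/m=o_p(\sigma(\widehat a))$. Without common components, this is (A.6) with $\iota=0$. Under (2.3), Lemma 1(d) gives, with probability tending to one,

$$[\widehat a]/m\le2[\widehat a']/m\le o(1)V(\widehat a')^{1/2}\le o(1)V(\widehat a)^{1/2}+o_p([\widehat a]/m).$$

This proves the claim, so the remainders in (A.14) are negligible.

By a subsequence argument, it now suffices to prove $E_4(a\epsilon)/\sigma(a)\to\mathcal N(0,1)$ for nonrandom $a=a_{NT}\in\mathcal S$ with $\iota\|a\|_{-s}/m=o(\sigma(a))$. Write

$$a\epsilon_{it}=Aa(\lambda_i)+Ba(f_t)+H_{it}+D_{it},\qquad D_{it}=a\epsilon_{it}-\langle a,\xi_{\lambda_i,f_t}\rangle.$$

The four averages are uncorrelated. Pass to a subsequence along which their shares of the variance converge. By (A.2), the first three terms are bounded by $o(m\sigma(a))$.

The average of $H_{it}$ has variance $o(m^2\sigma^2(a)/n)$ and is negligible. The average of $Aa(\lambda_i)$ satisfies Lindeberg's condition.

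For the factor term put $u=\sum_{j\ge0}\mathsf P^jBa$. Up to a negligible boundary term, the normalized average is the sum of the martingale differences $\{u(f_{t+1})-\mathsf Pu(f_t)\}/(T'\sigma(a))$. They are uniformly $o(1)$. Their conditional variances $v(f_t)$ satisfy $\|v\|_\infty\to0$ and $T'Ev=O(1)$. Hence $\operatorname{Var}\sum_tv(f_t)\le CT'Ev^2\to0$, and the martingale central limit theorem applies. This term is independent of the loading term.

Finally, condition on all loadings and factors. The sums $\sum_tD_{it}$ are then independent across $i$. For a centered, geometrically $\rho$-mixing sequence, Theorem 1.1 of Shao (1995) gives

$$E\Big(\sum_{t\le T'}D_{it}\Big)^4\le C\{T'^2\max_t(ED_{it}^2)^2+T'\max_tED_{it}^4\}.$$

By (A.4), this is at most $C(T^2+TK)\|a\|^4$.

The conditional variance of $\sum_{i,t}D_{it}$, divided by $N'T'\|a\|^2$, is a sum over lags $j$ of averages of functions of $(\lambda_i,f_t,f_{t+j})$. These functions are bounded by $C(1-\kappa)^{|j|}$. So the ratio differs from its mean by $o_p(1)$. The mean is bounded away from zero, by the spectral density bound and Assumption 4. Lyapunov's ratio is therefore $O_p(1/N+K/n)$. This term is conditionally asymptotically normal with a nonrandom variance, and hence asymptotically independent of the other two.

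The evaluation subpanels are independent. So the variables $(\widehat\theta_l-\theta)/\sigma(\widehat a)$ converge jointly to $G$ independent standard normals. Both limits follow, with $\sigma_{NT}=\sigma(\widehat a)/\sqrt G$. The orders of $\sigma_{NT}$ follow from $\|\widehat a\|_\star=O_p(r)$ and Lemma 2(a).

For the last assertion, let $N\asymp T$ and take any sequence with $E(a\mid w)=0$ and $m^2V(a)=1$. It is bounded in $L^2$, and $Aa$ and $Ba$ tend to zero. So all its weak limits vanish. The unit ball of $H^s$ is relatively compact in $L^2$, and therefore $\|a\|_{-s}\to0$. $\square$

**Proof of Theorem 2:** Let $a^*$ attain the minimum in (2.1). The functional $a\mapsto\langle a,a^*\rangle_\star/r$ vanishes on $\mathcal R^\perp$. So it equals $\langle a,\Gamma\rangle$ for some $\Gamma=x'\gamma+q(w)$. Taking $a=a^*$ gives $c'\gamma=r$.

Put $\psi_1=Aa^*/(Nr)$ and $\psi_2=Ba^*/(Tr)$. They are centered, and $N\|\psi_1\|^2+T\|\psi_2\|^2\le1$. They are also bounded by $C$, by (A.2) and $\|a^*\|_{-s}\le mr$. The four terms of the inner product give

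$$\Gamma=v+\frac{a^*}{nr},\qquad v=E\{\xi_{\lambda,f}(\psi_1+\psi_2)\}+v_0,\qquad\|v_0\|_s\le\frac Cm.$$

Here $\|v\|_s\le Cm^{-1/2}$ and $\|a^*/(nr)\|\le n^{-1/2}$.

The function $\Gamma$ need not be smooth, so we replace it. Let $\gamma_0$ be the coefficient of $x$ in $\Pi_{\mathcal R}a^*/(nr)$, so that $|\gamma_0|\le Cn^{-1/2}$. Put $\Gamma_1=\Pi_{\mathcal R}v+x'\gamma_0\in\mathcal R$ and $v_1=\Gamma_1-v$. The coefficient of $x$ in $\Gamma_1$ is still $\gamma$. By (A.1), and because $v$ is within $n^{-1/2}$ of $\mathcal R$,

$$\|\Gamma_1\|_s+\|v_1\|_s\le Cm^{-1/2},\qquad\|v_1\|\le Cn^{-1/2}.$$

Now change the laws of the latent variables. Give $\lambda_i$ the density $1+\delta\psi_1$ with respect to its old law. In the factor chain keep the residual kernel $R$, and give the fresh draws the density $1+\delta\psi_3$, where

$$\psi_3=\kappa^{-1}\{\psi_2-(1-\kappa)R^*\psi_2\}.$$

The adjoint $R^*$ preserves means and is a contraction in $L^2$ and $L^\infty$. The identity

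$$\kappa(1+\delta\psi_3)+(1-\kappa)(1+\delta R^*\psi_2)=1+\delta\psi_2$$

shows that the new stationary density is $1+\delta\psi_2$, and we start the chain from it. For small $\delta$, all three densities lie in $[1/2,3/2]$. The new chain satisfies Assumption 2 with $3L$. The Kullback–Leibler cost of these changes is at most $C\delta^2(N\|\psi_1\|^2+T\|\psi_2\|^2)\le C\delta^2$.

Under the changed law, the mean of $\epsilon$ given $\chi$ is

$$\frac{E\{\xi_{\lambda,f}(1+\delta\psi_1)(1+\delta\psi_2)\}}{E\{\pi_{\lambda,f}(1+\delta\psi_1)(1+\delta\psi_2)\}}=\delta v-v_2,\qquad\|v_2\|_s\le\frac{C\delta}m.$$

To see this, work in the algebra $H^s$. The numerator is $\delta(v-v_0)+O(\delta^2n^{-1/2})$, and the denominator is $1+O(\delta m^{-1/2})$.

We remove $v_2$ by a rare event, in the spirit of Bahadur and Savage (1956). Suppose that $T\le N$. Append to each $f_t$ an independent Bernoulli variable $I_t$ with mean $\delta/m$, and set

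$$y_{it}'=y_{it}+\delta v_1(\chi_{it})+I_t\,\frac m\delta\,v_2(\chi_{it}).$$

If $N<T$, append the Bernoulli variables to the loadings instead. Call the resulting law $P'$.

Under $P'$ we have $E(y'\mid\chi)=x'\beta+g+\delta\Gamma_1$ exactly. So Assumption 1 holds, and $\theta(P')=\theta(P)+\delta r$. The densities $p_{\lambda,f}$ are unchanged, the marginal density is at least $\rho/4$, and all added functions are bounded in $H^s$. Hence $P'\in\mathcal P(L')$.

Some Bernoulli variable equals one with probability at most $\delta$. Because of the normal component, the shift $\delta v_1$ has Kullback–Leibler cost at most $Cn\delta^2\|v_1\|^2\le C\delta^2$. Pinsker's inequality completes the proof. $\square$

**Proof of Theorem 3:** We use a mixture over random signs, a device familiar from Robins et al. (2009). Assume that $T\le N$. In the other case, exchange units and periods. Let $u\to\infty$ so slowly that

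$$u\le T,\qquad u^2/N\to0,\qquad u^{2+d/(2s)}\,T/N^{d/(2s)}\to0.$$

In this proof, $h$ is the reciprocal of an integer and satisfies $h^{2s}\asymp u/N$.

Let $\phi$ be smooth, with compact support in the open unit cube and $\int\phi^2=1$. Choose it so that $\int x_1^j\phi\,dx_1=0$ for all $j\le k$ and all values of the other coordinates. On each of the $h^{-d}$ cubes, let $v$ be $\pm h^s$ times the rescaled copy of $\phi$. Whatever the signs, $\int v^2=h^{2s}$ and $\|v\|_s\le C$. The function $v$ is orthogonal to all piecewise polynomials of degree $k$, so $\|v\|_{-s}\le Ch^{2s}$.

Let the $\chi_{it}$ be uniform and the $Z_{it}$ standard normal. Let the $f_t$ have density $\cos^2(\pi f/2)$ on $[-1,1]$. Take all these variables independent. Put $x_c=c'(x-Ex)$ and

$$y_{it}=\theta x_{c,it}+f_t\{x_{c,it}+v(\chi_{it})\}+Z_{it},\qquad\theta\in\{0,\theta_1\},\quad\theta_1=u^{-1/4}T^{-1/2}.$$

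These laws belong to $\mathcal P(L)$ for large $L$. The instrument $a=12x_c-h^{-2s}v$ lies in $\mathcal I$ and has $Aa=Ba=0$. Moreover, $\|a\|\le Ch^{-s}$ and $\|a\|_{-s}\le C$. Therefore $r\le C(uT)^{-1/2}=o(\theta_1)$, uniformly in the signs and in $\theta$.

Draw the signs independently and uniformly. It suffices to show that the mixtures for $\theta=0$ and $\theta=\theta_1$ are at total variation distance $o(1)$.

Reveal $z_t=\theta+f_t$ to the statistician. The square root of the density of $f_t$ is Lipschitz. So the squared Hellinger distance between the two laws of $(z_t)$ is at most $CT\theta_1^2\to0$.

Condition on $(z_t)\in[-1,1]^T$ and on the covariates. The remaining data are $(z_t-\theta)v(\chi_{it})+Z_{it}$, and they are independent across cubes. In a cube with $n_j$ observations their law is $P_\mu=\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$. The vectors $\mu$ and $\mu'$ of the two hypotheses satisfy

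$$R_0^2:=\max(|\mu|^2,|\mu'|^2)\le Ch^{2s}n_j,\qquad|\mu-\mu'|^2\le C\theta_1^2h^{2s}n_j.$$

We claim that $\mathrm{KL}(P_{\mu'},P_\mu)\le CR_0^2|\mu-\mu'|^2$. For $R_0>1$ this follows from convexity of the divergence. Let $R_0\le1$. The density of $P_\mu$ with respect to $\mathcal N(0,I)$ is at least $e^{-1/2}$. The inner product of two such densities is $\cosh(\mu\cdot\mu')$. So the chi-squared divergence is at most

$$e^{1/2}\sum_{l\ge1}\frac{|\mu^{\otimes2l}-\mu'^{\otimes2l}|^2}{(2l)!}\le e^{1/2}\sum_{l\ge1}\frac{(2l)^2R_0^{4l-2}}{(2l)!}|\mu-\mu'|^2,$$

which proves the claim.

Since $E\sum_jn_j^2\le n^2h^d+n$, the expected conditional divergence is at most

$$C\theta_1^2h^{4s}(n^2h^d+n)\le Cu^2(Th^d+1/N)\to0.$$

The total variation distance therefore tends to zero. Under one of the laws, any estimator errs by at least $\theta_1/2$ with probability at least $1/2-o(1)$. $\square$

**Proof of Theorem 4:** The lower bound in (i) is (A.13), whose derivation holds for all $N$ and $T$. The upper bound follows from (A.2) with $a=a_{LS}$.

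For (ii), insert the given instrument in $\|\cdot\|_\star$ and in $V$. The matching lower bounds follow from (A.13) and from $\|a\|\ge1/C$ on $\mathcal I$. This also proves sufficiency in (iii).

For necessity, suppose that $r=O(n^{-1/2})$. Then (A.13) forces $M=O(m)$. The minimizers $a^*$ are bounded in $L^2$, with $\|Aa^*\|^2=O(1/T)$ and $\|Ba^*\|^2=O(1/N)$. The set $\mathcal I$ is weakly closed, and $A$ and $B$ are bounded operators. Any weak limit of the minimizers therefore lies in $\mathcal I$ and satisfies $Aa=Ba=0$. $\square$
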